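# Exact convergence exponents of greedy stochastic algorithms for entropy-regularized optimal transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Greenkhorn and its stochastic variants often outperform the Sinkhorn algorithm in experiments, yet their known guarantees are no better. We prove that the selection rule changes the rate of convergence. For uniform marginals, Greenkhorn reaches accuracy $\epsilon$ in $O(n\nu^2\log(2/\epsilon))$ updates, where $\nu$ is the ratio of the *average* to the smallest kernel entry. Sinkhorn can need a power of $1/\epsilon$ sweeps even when $\nu$ is bounded, and it is polynomially slower on i.i.d. exponential costs. We then determine, on a random planted problem with arbitrary bounded background, the exact complexity exponent of Sinkhorn, Greenkhorn and every power sampling rule, at every level of penalization. Once the penalization falls below a critical value, stochastic rules beat both deterministic algorithms by a power of $1/\epsilon$.

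## 1 Introduction

Entropic penalization turns optimal transport (OT) into a matrix scaling problem, which the Sinkhorn algorithm solves by normalizing rows and columns in turn (Cuturi, 2013). Altschuler, Weed and Rigollet (2017) proposed Greenkhorn, which normalizes only the most violated row or column. Abid and Gower (2018) placed Greenkhorn at one end of a family of stochastic rules that favour large violations.

Abid and Gower proved a single bound for the whole family, independent of the rule. Their experiments suggested more. Greedy rules were faster than Sinkhorn, and at low penalization a moderately greedy random rule was faster than Greenkhorn in the short term. To our knowledge, neither observation has been backed by a separation of convergence rates.

**Our contribution.** We prove both separations, for uniform marginals.

- Theorem 1 gives Greenkhorn a linear rate on every positive kernel, governed by its average entry instead of its largest one. No such bound holds for Sinkhorn.
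- Theorem 3 computes the complexity of Sinkhorn, Greenkhorn and all power rules on a planted problem, with upper and lower bounds that match up to logarithms. It locates the penalization at which Greenkhorn stops being optimal, and identifies rules that are optimal within the entire family.

### 1.1 Entropic regularization and the Sinkhorn algorithm

Let $C$ be an $n\times n$ cost matrix and $A=e^{-\lambda C}$, so that large $\lambda$ means low penalization. With uniform marginals, the regularized plan is $P/n$, where $P=D(u)AD(v)$ is doubly stochastic.

A *line* is a row or a column. For a scaling $P$ of $A$, let $S_l$ be the sum of line $l$, and set
$$
\rho_l=S_l-1-\log S_l,\qquad M=\frac1n\sum_l|S_l-1| .
$$
Thus $M$ is the $\ell_1$ marginal error of $P/n$. An *update* divides one line by its sum. Sinkhorn alternates *half-sweeps* that update all columns or all rows.

Every algorithm starts from the row-normalized kernel, with $v=\mathbf 1$. The matrices $P$ are then unaffected by adding a constant to $C$, so we allow negative costs. We write $N(\epsilon)$ for the number of updates made until $M\le\epsilon$, including the $n$ initial ones.

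### 1.2 Greenkhorn and Greedy Stochastic Sinkhorn

An *increasing rule* picks line $l$ with probability proportional to $g(\rho_l)$, where $g\ge0$ is nondecreasing. The *power rule* with parameter $\alpha$ takes $g(\rho)=\rho^\alpha$. The value $\alpha=0$ is uniform sampling. The value $\alpha=\infty$ denotes Greenkhorn, which picks a line of largest $\rho_l$ and which we count among the increasing rules. In all cases an update costs $O(n)$ operations.

Let $s$ be the sum of the entries of $A$ and $\ell$ the smallest one. Abid and Gower give the bound $O(n\epsilon^{-2}\log(s/\ell))$ for every increasing rule. For nonnegative costs, the bound $O(n(\lambda\|C\|_\infty+\log n)/\epsilon)$ holds for Sinkhorn (Dvurechensky, Gasnikov and Kroshnin, 2018) and for Greenkhorn (Lin, Ho and Jordan, 2019). Kostic, Salzo and Pontil (2021) prove that Greenkhorn converges linearly, with factor $1-e^{-20\lambda\|C\|_\infty}/(2n-1)$. For Sinkhorn, He (2026) gives conditions under which scattered extreme costs are harmless, and Wang (2026) studies the limit $\lambda\to\infty$.

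The closest antecedent of Theorem 1 is due to Nutini et al. (2015). They showed that on separable quadratics, greedy coordinate descent depends on an average of inverse curvatures instead of the worst one. We also use Thomson's principle for electrical flows and a cancellation argument in the style of Doeblin. Updates will be viewed as toppling moves, as in the controlled diffusions of Florescu, Peres and Rácz (2017).

## 2 A planted transport problem

Suppose that each source has one true partner, recognizable to a varying degree. Let $\xi_1,\dots,\xi_n$ be independent standard exponential variables, and set
$$
C_{ii}=-\xi_i-\frac{\log n}{\lambda},\qquad C_{ij}\in[0,1]\ \text{ arbitrary for } i\ne j. \tag{1}
$$
The offset $(\log n)/\lambda$ is what one entry needs in order to compete with the rest of its row. After dividing the kernel by $n$,
$$
A_{ii}=\tau_i^2,\qquad \frac{e^{-\lambda}}n\le A_{ij}\le\frac1n\quad(i\neq j),\qquad \mathbf P(\tau_i\ge t)=t^{-\kappa}\quad(t\ge1),\qquad \kappa=\frac2\lambda .
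$$
We call row $i$ together with column $i$ a *pair*, and $\tau_i$ its *depth*. A violation bounces about $\tau_i$ times inside a pair before escaping. The model thus combines a planted matching (Moharrami, Moore and Xu, 2021) with the exponential traps of Bouchaud (1992).

Informally, a rule can waste updates in two ways. With too little greed, it keeps revisiting shallow pairs while the deep ones relax. With too much, it over-solves the few deep pairs, while the many small violations elsewhere dominate $M$.

## 3 Convergence analysis

We first state the results.

**Theorem 1.** *Let $A$ be any positive matrix and $\nu=s/(n^2\ell)$. For $0<\epsilon<1$, Greenkhorn satisfies $N(\epsilon)=O(n\nu^2\log(2/\epsilon))$, with an absolute constant.*

**Corollary 2.** *Let the $-C_{ij}$ be i.i.d. standard exponential variables, fix $\lambda\in(1/2,1)$, and let $\epsilon=n^{-2}$. With probability tending to one, Greenkhorn needs $O(n\log n)$ updates, while Sinkhorn needs at least $n^{1+\min(\lambda-1/2,\,1-\lambda)-o(1)}$.*

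**Theorem 3.** *Fix $\lambda>0$ and $\alpha\in[0,\infty]$. Put $\kappa=2/\lambda$, $L=\log(1/\epsilon)$ and*
$$
e(\alpha,\lambda)=\frac{\big(1-\kappa\min(1,2\alpha)\big)_+}{1+\min\big(\kappa,\frac1{2\alpha}\big)} .
$$
*There are constants $c_0,c_1$, depending only on $\alpha$ and $\lambda$, such that the following hold for problem (1) with probability tending to one, as $\epsilon\to0$ with $n\ge\epsilon^{-c_0}$.*

*(a) The power rule satisfies*
$$
n\,\epsilon^{-e(\alpha,\lambda)}L^{-c_1}\le N(\epsilon)\le n\,\epsilon^{-e(\alpha,\lambda)}L^{c_1}.
$$
*Sinkhorn satisfies the same bounds with $\alpha=0$.*

*(b) Any given increasing rule satisfies $N(\epsilon)\ge n\,\epsilon^{-(1-\kappa)/(1+\kappa)}/L$.*

Some values of the exponent are as follows.

| $\lambda$ | Sinkhorn | $\alpha=1$ | Greenkhorn |
|---|---|---|---|
| 1 | 1/3 | 0 | 0 |
| 3 | 3/5 | 2/9 | 1/3 |
| 4 | 2/3 | 1/3 | 1/2 |
| 10 | 5/6 | 2/3 | 4/5 |

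We point out four consequences.

1. For $\lambda\le2$, Greenkhorn needs $n\,\mathrm{polylog}(1/\epsilon)$ updates, while Sinkhorn has exponent $\lambda/(\lambda+2)$. For $\lambda<1$ the ratio $\nu$ is bounded with high probability, so Theorem 1 has no analogue for Sinkhorn or uniform sampling.
2. For $\lambda>2$, every finite $\alpha\ge1/2$ has a strictly smaller exponent than both Greenkhorn and Sinkhorn.
3. For $\lambda>2$, the best exponent among all increasing rules is $(\lambda-2)/(\lambda+2)$. A power rule attains it exactly when $1/2\le\alpha\le\lambda/4$. The choice $\alpha=1$, which Abid and Gower found empirically, is optimal for all $\lambda\ge4$.
4. For nonnegative costs, $\nu\le e^{\lambda\|C\|_\infty}$. So for uniform marginals, Theorem 1 also improves the exponential factor in the rate of Kostic, Salzo and Pontil.

### 3.1 Useful lemmas

The symbols $\lesssim$ and $\asymp$ hide constant factors, and bars denote averages. Define the dual objective and its normalized gap by
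$$
f=\sum_{i,j}P_{ij}-\sum_i\log u_i-\sum_j\log v_j,\qquad G=\frac{f-\min f}{n}.
$$
The *mass* of a line is $m_l=1-S_l$ for a row and $m_l=S_l-1$ for a column. Note that $\sum_l m_l=0$. We always have $|m_l|+|\log S_l|\lesssim\sqrt{\rho_l}+\rho_l$, and $\rho_l\asymp m_l^2$ when $S_l\asymp1$.

The first lemma collects standard facts. Part (a) is from Altschuler, Weed and Rigollet.

**Lemma 4.**
*(a) Updating $l$ lowers $G$ by $\rho_l/n$. In particular, $\sum_{\text{rows}}\rho_l\le nG$.*

*(b) At the start, $nG\le\sum X_{ij}\log(X_{ij}/P_{ij})$ for every doubly stochastic $X$.*

*(c) Updating $l$ moves its mass to the lines crossing it, in proportion to the entries of $l$. Hence $M$ never increases.*

*Proof.* Parts (a) and (c) follow by substitution. For (b), apply $P'_{ij}-X_{ij}\log P'_{ij}\ge X_{ij}-X_{ij}\log X_{ij}$ to the optimal scaling $P'$, and sum. ∎

The next lemma bounds the gap by the energy of a flow.

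**Lemma 5.**
*(a) For $\theta\in[0,1]$, let $P^\theta$ be the scaling of $A$ with line sums $1+\theta(S_l-1)$. Then*
$$
nG\le\int_0^1\theta\,\min_F\sum_{i,j}\frac{F_{ij}^2}{P^\theta_{ij}}\,d\theta,
$$
*where $F$ ranges over real matrices with line sums $S_l-1$.*

*(b) Given positive vectors $u,v$ and vectors $x,x'$ with equal sums, some matrix $F$ with row sums $x$ and column sums $x'$ satisfies*
$$
\sum_{i,j}\frac{F_{ij}^2}{u_iv_j/n}\lesssim\sum_i\frac{x_i^2}{u_i\bar v}+\sum_j\frac{x_j'^2}{v_j\bar u}.
$$

*Proof.* (a) The scaling $P^\theta$ exists by Sinkhorn's theorem and is smooth in $\theta$ by the implicit function theorem. Let $t_{ij}=\frac{d}{d\theta}\log P^\theta_{ij}$, which is a row term plus a column term. The matrices $F$ and $(P^\theta_{ij}t_{ij})$ have the same line sums. Therefore
$$
\frac{d}{d\theta}f(P^\theta)=\theta\sum F_{ij}t_{ij}=\theta\sum P^\theta_{ij}t_{ij}^2 .
$$
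By Cauchy–Schwarz, this is at most $\theta\sum F_{ij}^2/P^\theta_{ij}$. Integrate from the optimum $P^0$ to $P^1=P$.

(b) Take
$$
F_{ij}=\frac{x_iv_j}{n\bar v}+\frac{u_ix'_j}{n\bar u}-\Big(\sum_kx_k\Big)\frac{u_iv_j}{n^2\bar u\bar v}.
$$
The energies of the first two terms are the two stated sums. The third has energy $(\sum x_k)^2/(n\bar u\bar v)$, which is at most the first sum by Cauchy–Schwarz. ∎

The last general lemma explains why a large entry is slow to handle.

**Lemma 6.** *Let $A_{ij}=\tau^2$. Suppose that $U=\sum_{k\ne i}A_{kj}u_k$ and $V=\sum_{k\ne j}A_{ik}v_k$ stay $\asymp1$. Then each update of column $j$ raises $1/v_j$ by at most $O(1)$. Moreover, there is $c>0$ such that, whenever $1/v_j\le c\tau$, the sum of column $j$ exceeds that of row $i$ by $\gtrsim v_j$.*

*Proof.* The entry $P_{ij}$ is at most $1$ initially and after every update that changes it. So $\tau^2u_i\le1/v_j$. An update of column $j$ replaces $1/v_j$ by $\tau^2u_i+U\le1/v_j+U$. The difference of the two sums is $v_jU-u_iV\ge v_jU-V/(\tau^2v_j)$. ∎

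### 3.2 Proof of Theorem 1 and Corollary 2

*Proof of Theorem 1.* Normalize $A$ so that its smallest entry is $1/n$. Its row sums $w_i$ then have average $\nu$, as do its column sums. Lemma 4(b) with $X_{ij}=1/n$ gives $G\le\log\nu$ initially. So after at most $n\log\nu$ updates we have $\max_l\rho_l\le1$.

We claim that
$$
\max_l\rho_l\le1\quad\Longrightarrow\quad G\lesssim\nu^2\max_l\rho_l. \tag{2}
$$
Write $P^\theta=D(u)AD(v)$. All its line sums are $\asymp1$. The column sums give $v_j\lesssim1/\bar u$, and the row sums then give $u_i\gtrsim\bar u/w_i$.

Let $\Sigma\asymp n$ be the total mass of $P^\theta$. The log-sum inequality and Jensen's inequality give
$$
\Sigma\log\frac{\Sigma}{n\nu}\le\sum_{i,j}P^\theta_{ij}\log(u_iv_j)\le\Sigma\log\big(O(\bar u\bar v)\big).
$$
Hence $\bar u\bar v\gtrsim1/\nu$, and so $1/(u_i\bar v)\lesssim\nu w_i$. The same holds for columns. Since $P^\theta_{ij}\ge u_iv_j/n$, Lemma 5 gives (2).

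Suppose now that $\max_l\rho_l\le4^{-j}$. By (2) and Lemma 4(a), we reach $\max_l\rho_l\le4^{-j-1}$ within $O(n\nu^2)$ further updates. At that moment $M\lesssim2^{-j}$, which proves the theorem. ∎

*Proof of Corollary 2.* Take $A_{ij}=e^{-\lambda C_{ij}}/n\ge1/n$. All statements below hold with probability tending to one. The law of large numbers gives $\nu\lesssim1$, so Theorem 1 gives the bound for Greenkhorn.

The variables $e^{-\lambda C_{ij}}$ have moments of every order below $1/\lambda$. By the von Bahr–Esseen inequality, each line sum of $A$ has mean absolute deviation at most $n^{\lambda-1+o(1)}$. Comparing the row-normalized matrix with $(1-\lambda)A$ shows that the initial error is $M_0\le n^{\lambda-1+o(1)}$.

Since $\log S_l\le|S_l-1|$, a half-sweep lowers the average of $\log u$ or of $\log v$ by at most $M_0$. Thus $\bar u,\bar v\gtrsim1$ during the first $1/M_0$ sweeps. The update formulas then give $u_k,v_k\lesssim1$ for all $k$.

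The largest entry of $A$ is $\tau^2=n^{2\lambda-1+o(1)}$. The rest of its row and of its column sum to $O(1)$, because conditioning on the maximum makes the other entries stochastically smaller. So Lemma 6 applies. After $k\le\min(c'\tau,1/M_0)$ sweeps, with $c'$ a small constant, it gives $M\gtrsim1/(nk)\gg n^{-2}$. ∎

### 3.3 Lemmas for the planted problem

Constants may now depend on $\lambda$ and $\alpha$, and we write $p=2\alpha$. For $c_0$ large, the following hold with probability tending to one:

- the average of $\tau_i^{\kappa/2}$ is at most $3$;
- for $1\le t\le\epsilon^{-3}$, the sets $\{i:\tau_i\ge t\}$ and $\{i:t\le\tau_i<2t\}$ both have size $\asymp nt^{-\kappa}$.

These follow from the law of large numbers and the Dvoretzky–Kiefer–Wolfowitz inequality. We fix such depths. For $1\le K\le\epsilon^{-3}$ and fixed $r\in(0,\infty]$, a dyadic sum gives
$$
\frac1n\sum_i\min(1,\tau_i/K)^r\lesssim K^{-\min(\kappa,r)}\log 2K. \tag{3}
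$$
Lemma 4(b) with $X=I$ shows that $G\lesssim1$ throughout.

For pair $i$, let $y_i$ be the sum of its two masses and $\mu_i$ the sum of their absolute values. Then $\sum_iy_i=0$ and $\sum_i\mu_i=nM$. A line inherits the depth $\tau_l$ of its pair.

**Lemma 7.** *At every iterate,*
$$
nG\lesssim\sum_l\big(\rho_l+\min(\tau_l\rho_l,\sqrt{\rho_l})\big). \tag{4}
$$
*Consequently, for finite $\alpha$, all $K\ge1$, and $D_\alpha=\frac1n\sum_l\rho_l^{1+\alpha}$,*
$$
G\lesssim K^{p+1}D_\alpha+\frac1{nK}\sum_i\min(1,\tau_i/K)^{1+2/p}. \tag{5}
$$

*Proof.* Write $P^\theta=D(u)AD(v)$. By Lemma 4(a), at least half the rows have depth $\lesssim1$ and sum $\gtrsim1$ in $P$, hence also in $P^\theta$. One of them has $u_i\le8\bar u$ and $v_i\le8\bar v$. Its row sum is $\lesssim\bar u\bar v$, so $\bar u\bar v\gtrsim1$.

For pair $i$, put $d=P^\theta_{ii}$, $a=u_i\bar v$ and $b=v_i\bar u$. Its line sums in $P^\theta$ are $1+\theta x\asymp d+a$ and $1+\theta x'\asymp d+b$, where $x'-x=y_i$. We send a flow $\phi$ through the diagonal entry and route the remainder by Lemma 5(b). Up to a constant, the pair contributes the energy
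$$
\frac{\phi^2}d+\frac{(x-\phi)^2}a+\frac{(x'-\phi)^2}b .
$$
Let $\chi=x^2/(1+\theta x)+x'^2/(1+\theta x')$. Then $\int_0^1\theta\chi\,d\theta=R$, the sum of the two violations $\rho_l$ of the pair. By symmetry, assume $a\ge b$.

- If $b\ge d$, take $\phi=0$. The energy is $\lesssim\chi$.
- If $a\ge d>b$, take $\phi=x'$. The energy is again $\lesssim\chi$.
- If $d>a$, take $\phi=x'$. The energy is $\lesssim\chi+y_i^2/a$.

In the last case, $\theta y_i$ is the difference of the two off-diagonal sums, so $a\gtrsim\theta|y_i|$. Also $a^2\ge ab\gtrsim d/\tau_i^2$. Hence
$$
\theta y_i^2/a\lesssim\min\big(|y_i|,\ \tau_iy_i^2/\sqrt d\,\big).
$$
If $R\ge1$, then $|y_i|\lesssim R$. If $R<1$, then $d\asymp1$ and $y_i^2\lesssim R$. Lemma 5(a) now gives (4).

For (5), consider one term of (4). If $\rho_l\ge K^{-2}$, it is $\lesssim K^{p+1}\rho_l^{1+\alpha}$. If $\rho_l<K^{-2}$ and $\tau_l\ge K$, it is at most $2/K$. If $\tau_l<K$, it is at most $2\tau_l\rho_l$, and either $\tau_l\le K^{p+1}\rho_l^\alpha$ or $\rho_l<K^{-2}(\tau_l/K)^{2/p}$. ∎

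Next we show that the scalings stay in a regular region. Let $\Lambda$ be $1/n$ times the sum of $|\log S_l|$ over the updates made since the start. Put
$$
U_i=\sum_{k\ne i}A_{ki}u_k,\qquad V_i=\sum_{k\ne i}A_{ik}v_k,\qquad\text{so that}\qquad y_i=v_iU_i-u_iV_i .
$$

**Lemma 8.** *For Sinkhorn and every increasing rule, the total value of $\Lambda$ has expectation $\lesssim1$. As long as $\Lambda\le\Gamma$, we have, with constants depending on $\Gamma$,*
$$
U_i,\,V_i,\,P_{ii},\,S_l\asymp1,\qquad \tau_i^{-2}\lesssim u_i,v_i\lesssim1,\qquad \mu_i\lesssim u_i+v_i\lesssim\tau_i^{-1}+|y_i| . \tag{6}
$$
*In particular, $u_i\asymp v_i\asymp1/\tau_i$ whenever $\mu_i\le1/\tau_i$.*

*Proof.* Inequality (5) with $\alpha=0$ gives $G\lesssim KD_0+K^{-1-\kappa/2}$ for all $K\ge1$. Optimizing over $K$ yields $\sqrt{D_0}\gtrsim G^{1-\delta}$ for some $\delta\in(0,1)$.

By Chebyshev's sum inequality, as in Abid and Gower, the selected line has conditional expectation $\mathbf E\rho\ge D_0/2$. Therefore
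$$
\mathbf E\sqrt\rho\le\frac{\mathbf E\rho}{\sqrt{\mathbf E\rho}}\lesssim G^{\delta-1}\,\mathbf E\rho .
$$
By concavity, the right side is $\lesssim n$ times the expected decrease of $G^\delta$. Summing over updates proves the first claim. For Sinkhorn, apply the same argument to the average over a half-sweep.

If $\Lambda\le\Gamma$, the averages of $\log u$ and $\log v$ are bounded below, so $\bar u,\bar v\gtrsim1$. The update formulas are
$$
u_i\leftarrow\frac1{\tau_i^2v_i+V_i},\qquad v_i\leftarrow\frac1{\tau_i^2u_i+U_i}.
$$
They give in turn $u_i,v_i\lesssim1$, then $U_i,V_i\asymp1$, then $u_i,v_i\gtrsim\tau_i^{-2}$, and finally $P_{ii}\asymp1$ and $S_l\asymp1$.

Thus $u_iv_i\asymp\tau_i^{-2}$. The formula for $y_i$ then bounds $u_i+v_i$ as claimed. Lastly, $1-P_{ii}$ equals the off-diagonal sum that the most recently updated line of the pair had just after its update. This is $\lesssim u_i+v_i$, and hence so is $\mu_i$. ∎

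Fix $\Gamma$, and kill the process once $\Lambda>\Gamma$. This happens with probability $O(1/\Gamma)$. From now on, (6) is in force, and quantities occurring after the killing count as zero.

When a line $l$ of pair $i$ is updated, a fraction $\gtrsim1$ of its mass goes to its partner. We call the absolute value $z_l$ of the remainder the *leak*. By (6), $z_l\asymp u_i|m_l|$ for a row, and $z_l\asymp v_i|m_l|$ for a column. Each pair $k\ne i$ receives a share $\pi_k$ of the leak, where
$$
\frac1{n\tau_k^2}\lesssim\pi_k\lesssim\frac{u_k+v_k}n . \tag{7}
$$
The next lemma measures how leaks of opposite signs cancel. For $h>0$, let $\psi(0)=0$, let $\psi'(y)$ be $y/h$ clipped to $[-1,1]$, and set
$$
W_h=\sum_i\psi(y_i)+B\,nM .
$$

**Lemma 9.** *If the constant $B$ is large enough, an update of a line whose mass has sign $\sigma$ changes $W_h$ by at most*
$$
-\frac{z_l}2\sum_{k\ne i:\ \sigma y_k\le h/2}\pi_k\ +\ 2z_l\mathbf 1\{|m_l|\le Bh\}\ +\ O\Big(\frac1{nh}\Big).
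$$
*The sum is $\gtrsim1$ whenever a constant fraction of the pairs have $\sigma y_k\le h/2$.*

*Proof.* For $k\ne i$, the value $y_k$ changes by $\sigma z_l\pi_k$. We have $\psi''\le1/h$ and $\pi_k\lesssim1/n$. So these pairs contribute at most $z_l$, plus the first and last terms of the statement.

The value $y_i$ changes by $-\sigma z_l$. If afterwards $\sigma y_i\ge h$, then $\psi(y_i)$ has dropped by exactly $z_l$, and we are done. Otherwise it has risen by at most $z_l$.

Suppose in the latter case that $|m_l|>Bh$. The partner received mass $\gtrsim|m_l|$ of sign $\sigma$, yet holds less than $h$ of that sign. So $nM$ has dropped by $\gtrsim|m_l|$, and $B$ times this drop covers $2z_l$.

The final assertion follows from (7), since all but an arbitrarily small fraction of the depths are bounded. ∎

### 3.4 Proof of Theorem 3: upper bounds

The symbols $\lessapprox$ and $\gtrapprox$ also hide a power of $L$, whose exponent depends only on $\alpha$ and $\lambda$. For the analysis, we let the algorithms run past accuracy $\epsilon$.

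**Stages.** Let $K_j=2^j$, for those $j\ge0$ with $K_j\le\epsilon^{-2}$.

- For finite $\alpha$, update each line in continuous time at rate $\rho_l^\alpha$. The resulting sequence of updates follows the power rule. Put $t_j=K_j^{p+1}$.
- For Sinkhorn, take $p=0$, count time in half-sweeps, and put $t_j=K_j$.
- For Greenkhorn, let $t_j$ be the first step at which $\max_l\rho_l\le K_j^{-2}$.

Stage $j$ runs from $t_j$ to $t_{j+1}$, and $nZ_j$ denotes its total leak. Put
$$
\gamma=\min(\kappa,1/p),\qquad \theta_j=K_j^{-1-\gamma}.
$$
We choose $c_0$ so large that the accumulated error terms involving negative powers of $n$ are negligible below.

**Proposition 10.** *The following bounds hold.*

*(a) $\mathbf E\,G(t_j)\lesssim L\,K_j^{-1-\min(\kappa,\,1+2/p)}$.*

*(b) $\mathbf E\,M(t_j)\lesssim L\,\theta_j$.*

*By (b) and Markov's inequality, we lose only probability $O(1/L)$ if we also kill the process at the first $t_j$ with $M(t_j)>L^3\theta_j$. After doing so:*

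*(c) $\mathbf E Z_j\lessapprox K_j^{-\gamma(p+1)}$ for $0<p<\infty$, and $Z_j\lesssim1/K_j$ for Greenkhorn.*

*Proof.* For Greenkhorn, (a) follows from (3) and (4), and $M(t_j)\lesssim1/K_j$ by the definition of $t_j$.

For the other algorithms we use the following observation. Let $0\le X\lesssim1$, and let $\vartheta(K)=K^{-a}\log2K$. Suppose that for some constant $c>0$ and every $1\le K\le\epsilon^{-2}$, the expected rate of decrease of $X$ is at least
$$
cK^{-p-1}\big(X-O(\vartheta(K))\big).
$$
Using $K=K_j/H$ in stage $j$, for a constant $H\le K_j$, gives
$$
\mathbf EX(t_{j+1})\le e^{-cH}\,\mathbf EX(t_j)+O(\vartheta(K_j/H)).
$$
For $H$ large, induction yields $\mathbf EX(t_j)\lesssim\vartheta(K_j)$.

(a) The gap decreases at rate $D_\alpha$. Apply the observation, using (3) and (5).

(b) Take $X=G+W_h/n$ with $h=n^{-1/2}$, so that $X\asymp G+M$. Call a sign $\sigma$ *favourable* if at least half the pairs have $\sigma y_k\le0$. There is always one. By Lemma 9, and up to $O(n^{-1/2})$, the quantity $X$ decreases at rate $\gtrsim D_\alpha+F_\sigma$, where
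$$
F_\sigma=\frac1n\sum_{l:\ \sigma m_l>0}|m_l|^pz_l .
$$
The same bound holds, for some sign, over a Sinkhorn half-sweep. Indeed, its updates commute and their leaks do not depend on the order. We keep choosing a line of favourable sign until none is left. At that moment, all the lines of one sign have been updated while favourable.

The lines of sign $\sigma$ carry total mass $nM/2$. Consider such a line $l$, in pair $i$.

- If $\mu_i\ge1/K$, then $|m_l|\le K^{p+1}\mu_i^{p+2}$.
- If $\mu_i<1/K$ and $\tau_i\ge K$, then $|m_l|\le1/K$.
- Otherwise $z_l\asymp|m_l|/\tau_i$. So either $|m_l|\lesssim K^{p+1}|m_l|^pz_l$ or $|m_l|\le K^{-1}(\tau_i/K)^{1/p}$.

Summing, and using (3) and (5), we get
$$
X\lesssim K^{p+1}(D_\alpha+F_\sigma)+K^{-1-\gamma}\log2K .
$$
The observation now proves (b).

(c) For finite $p$, take $h=4L^3\theta_j$. Throughout stage $j$, at least half the pairs have $|y_k|\le h/2$. Summing Lemma 9 over the stage gives
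$$
\mathbf EZ_j\lesssim h+K_j^{p+1}h^{p+1}.
$$
The second term bounds the leak of the updates with $|m_l|\le Bh$. Since $\gamma p\le1$, this is the claim.

For Greenkhorn, first take $h'\asymp1/K_j$ with $M(t_j)\le h'/4$. As above, $nZ_j$ is at most a constant times the sum of $n/K_j$ and the leak of the updates with $|m_l|\le Bh'$.

To bound that leak, take $h\asymp1/K_j$ so small that every update of the stage has $|m_l|>Bh$. At an update with $|m_l|\le Bh'$, greediness gives $|y_k|\lesssim h$ for all $k$. Since $\sum_k y_k=0$, a constant fraction of the pairs then have $\sigma y_k\le h/2$. By Lemma 9, these updates have total leak $\lesssim W_h(t_j)\lesssim n/K_j$. ∎

We also need an estimate for a single pair.

**Lemma 11.** *Let $0<p<\infty$, and let $\varphi>0$ be a nonincreasing function. Then*
$$
\mathbf E\int_{t_j}^{t_{j+1}}\mu_i^{p+1}\varphi(\mu_i)\,\mathbf 1\{\mu_i\le1/\tau_i\}\,dt\ \lesssim\ \tau_i\,\mathbf E\int_0^{\mu_i(t_j)}\varphi\ +\ \varphi(0)\,\mathbf EZ_j .
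$$

*Proof.* Consider the potential $\tau_i\int_0^{\min(\mu_i,1/\tau_i)}\varphi$. Updates of pair $i$ never raise it. When $\mu_i\le1/\tau_i$, the line with the larger absolute mass is updated at rate $\gtrsim\mu_i^p$. Such an update lowers $\mu_i$ by $\gtrsim\mu_i/\tau_i$, and so lowers the potential by $\gtrsim\mu_i\varphi(\mu_i)$. By (7), a leak $z$ from another pair raises the potential by $\lesssim\varphi(0)z/n$. ∎

**Counting updates.** Let $N_j$ be the number of updates in stage $j$, and write $K=K_j$. We claim that
$$
\mathbf EN_j\lessapprox n\,K^{(1-\kappa\min(1,p))_+}. \tag{8}
$$

*Case $p=0$.* This is immediate.

*Case $0<p\le1$.* The total update rate is $\lesssim nM^p$. So $\mathbf EN_j\lessapprox nK^{p+1}\theta_j^p=nK^{1-\gamma p}$.

*Case $p=\infty$.* Each update lowers $nG$ by at least $K^{-2}/4$. Apply Proposition 10(a).

*Case $1<p<\infty$, $\kappa\le1/p$.* We have $|m_l|^p\le K^{1-p}|m_l|+K^2|m_l|^{p+2}$. Hence
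$$
\mathbf EN_j\lesssim nK^2\,\mathbf E[M(t_j)+G(t_j)]\lessapprox nK^{1-\kappa}.
$$

*Case $1<p<\infty$, $\kappa>1/p$.* Here $\mathbf EZ_j\lessapprox\theta_j$ and $K^{p+1}\theta_j^p=1$. We split the expected count according to the state of the updated pair.

- States with $\mu_i\ge1/K$ contribute $\lesssim nK^2\,\mathbf EG(t_j)$.
- States with $\mu_i<1/K$ and $\tau_i\ge K$ contribute $\lesssim nK^{1-\kappa}$.
- States with $\mu_i\le\theta_j$ contribute $\lesssim n$.
- In the remaining states, $\tau_i<K$ and $\theta_j<\mu_i\le1/\tau_i$. Lemma 11 with $\varphi(\mu)=1/\max(\mu,\theta_j)$ bounds the contribution of pair $i$ by $\lessapprox\tau_i$.

By (3) and Proposition 10(a), each total is $\lessapprox nK^{(1-\kappa)_+}$. This proves (8).

The expected number of updates before $t_0$ is $\lesssim n$. Accuracy $\epsilon$ is reached by the first $t_j$ with $L^3\theta_j\le\epsilon$, for which $K_j\lessapprox\epsilon^{-1/(1+\gamma)}$. Summing (8) and applying Markov's inequality gives the upper bound of Theorem 3(a).

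### 3.5 Proof of Theorem 3: lower bounds

**Proof of part (b).** By Lemma 6, there is a constant $B_1$ with the following property. If $\tau_i\ge B_1K$ and column $i$ has been updated fewer than $K$ times, then $y_i\gtrsim1/K$.

There are $\asymp nK^{-\kappa}$ pairs of this depth. Take $K$ to be a small constant times $\epsilon^{-1/(1+\kappa)}$. When $M\le\epsilon$, at least half of them must have been updated $K$ times or more. Hence $N(\epsilon)\gtrsim nK^{1-\kappa}$, which proves (b).

This also proves the lower bound in (a) when $p\ge1$ and $\kappa\le1/p$. When $e(\alpha,\lambda)=0$ there is nothing to prove. Three cases remain, and they share the following lemma.

**Lemma 12.** *There is a constant $B_2$ such that a pair with $\tau_i\ge B_2K_j$ satisfies $y_i\gtrsim v_i\gtrsim1/K_j$ at all times up to $t_{j+1}$, except with probability $e^{-K_j}$.*

*Proof.* Suppose $K_j\le1/v_i\le\tau_i$. Then $u_i\le v_i$, so (6) gives $\mu_i\lesssim v_i\le1/K_j$.

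For a power rule with finite $p$, the number of updates of the pair in such states is therefore dominated by a Poisson variable of mean $O(K_j)$. It is $O(K_j)$ except with probability $e^{-K_j}$. Sinkhorn makes only $O(K_j)$ sweeps. Greenkhorn does not select the pair before $t_{j+1}$ once $1/v_i$ is a large multiple of $K_j$.

In each case, Lemma 6 gives $1/v_i\lesssim K_j$, and then $y_i\gtrsim v_i$. ∎

**Case 1: $p=0$.** Lemma 12 gives $M(t_j)\gtrsim K_j^{-1-\kappa}$ with high probability. By time $t_j$, the algorithm has made $\gtrsim nK_j$ updates. This yields the exponent $1/(1+\kappa)$.

**Case 2: $1/p<\kappa<1$, including Greenkhorn.** We show that pairs of moderate depth are left with too much mass.

Let $Q$ be a large power of $L$, and let $I=\{i:Q\le\tau_i<2Q\}$. Put $h_j=c\theta_j$ for a small constant $c$, and let $j_0$ be the largest index with $B_2K_{j_0}\le Q$. By Lemma 12, with high probability almost all $i\in I$ have $y_i(t_{j_0})\ge h_{j_0}$.

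For $j\ge j_0$, say that $i$ *fails* in stage $j$ if $y_i(t_j)\ge h_j$ and $y_i(t_{j+1})<h_{j+1}$. In that event, $y_i$ decreases by a total of at least $h_j/2$ over steps that begin with $y_i>0$ and end with $y_i<h_j$.

At such a step, $u_i+v_i\lesssim1/Q$. To see this, recall that $u_iv_i\asymp Q^{-2}$. The first condition gives $u_i\lesssim1/Q$ before the step. The second gives $v_i\lesssim1/Q$ after it. A single step changes $u_i$ and $v_i$ by bounded factors.

The decrease over these steps has three sources.

- Leaks from other pairs contribute $\lesssim Z_j/Q$ to each pair, by (7).
- Updates of the pair with $|m_l|\le Bh_j$ contribute $\lesssim K_j^{p+1}h_j^{p+1}/Q\lesssim\theta_j/Q$ in expectation. Greenkhorn makes no such update if $c$ is small.
- An update of the pair with $m_l>Bh_j$ contributes $\lesssim m_l/Q$. It also lowers $nM$ by $\gtrsim m_l$, as in Lemma 9. Summed over all pairs, these updates contribute $\lesssim nM(t_j)/Q$.

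By Proposition 10, the expected total over $I$ is $\lessapprox n\theta_j/Q$. Since $|I|\asymp nQ^{-\kappa}$, the expected fraction of $I$ that fails in stage $j$ is $\lessapprox Q^{\kappa-1}$.

There are $O(L)$ stages and $\kappa<1$. So for $Q$ large enough, with high probability half of $I$ satisfies $y_i(t_j)\ge h_j$ for all $j\ge j_0$. Hence $M(t_j)\gtrapprox\theta_j$, and the algorithm is still running at some $t_j$ with $K_j\gtrapprox\epsilon^{-1/(1+1/p)}$.

It remains to count updates. Consider the $\asymp nK_j^{-\kappa}$ pairs of Lemma 12. For finite $p$, most of them are updated at rate $\gtrsim K_j^{-p}$ for a time $K_j^{p+1}$. For Greenkhorn, each has $v_i\lesssim y_i\lesssim1/K_j$ at time $t_j$, which requires $\gtrsim K_j$ updates by Lemma 6. In both cases $N(\epsilon)\gtrsim nK_j^{1-\kappa}$ with high probability, as required.

**Case 3: $0<p<1$ and $\kappa<1/p$.** We show that many pairs with small mass attract most of the updates.

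Let $j$ be the largest index with $\theta_j\ge L\epsilon$. Write $K=K_j$ and $\theta=\theta_j=K^{-1-\kappa}$. By Lemma 12, with high probability the pairs with $\tau_i\ge B_2K$ carry net mass $\gtrsim n\theta$ throughout stage $j$. In particular, the algorithm is still running.

Let $Q$ be a power of $L$, chosen below. Call a pair *shallow* if $\tau_i\le K/Q$, and *deep* otherwise.

*Step 1: the shallow pairs carry mass $\gtrsim n\theta$.* Choose $j'$ with $K_{j'}\asymp\sqrt K$. By Proposition 10(c), with high probability $Z_{j'}+\dots+Z_j\le K^{-\kappa/2}$. An update with leak $z$ changes each $U_i$ and $V_i$ by $\lesssim z/n$. So on $[t_{j'},t_{j+1}]$ these quantities vary by $O(K^{-\kappa/2})$.

Fix a deep pair. Let $U^+$ be the maximum of $U_i$ on this interval, and $V^-$ the minimum of $V_i$. Define $\hat u,\hat v>0$ by
$$
\hat u(\tau_i^2\hat v+V^-)=1,\qquad \hat v(\tau_i^2\hat u+U^+)=1 .
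$$
Then $\hat uV^-=\hat vU^+\asymp1/\tau_i$.

By Lemma 12, at time $t_{j'}$ we have $v_i\gtrsim K^{-1/2}\gg1/\tau_i$. Hence $v_i\ge\hat v$ and $u_i\le\hat u$. The exceptional pairs form a fraction smaller than any power of $1/K$, and their masses are bounded, so they can be ignored.

The update formulas preserve both inequalities. Therefore
$$
y_i\ge\hat vU_i-\hat uV_i\ge-O(K^{-\kappa/2}/\tau_i).
$$
These negative contributions sum to $o(n\theta)$ over the deep pairs. So the deep pairs have net mass $\gtrsim n\theta$. Since $\sum_iy_i=0$, the shallow pairs satisfy $\sum\mu_i\gtrsim n\theta$ throughout stage $j$.

*Step 2: this mass is spread out.* Let $Q_1$ be another power of $L$, and put
$$
h=Q_1\theta,\qquad \eta_i=(Q_1\tau_i/K^{p+1})^{1/p}.
$$
We bound three contributions to the expected time average, over stage $j$, of $\frac1n\sum_{\text{shallow}}\mu_i$.

- States with $\mu_i>1/\tau_i$ satisfy $\mu_i\le(K/Q)^{p+1}\mu_i^{p+2}$. They contribute $\lesssim\mathbf EG(t_j)/Q\lessapprox\theta/Q$.
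- States with $\mu_i\le\eta_i$ contribute $\lesssim\theta\,Q_1^{1/p}Q^{\kappa-1/p}$, by the tail bound on the depths.
- States with $\max(h,\eta_i)<\mu_i\le1/\tau_i$ are covered by Lemma 11 with $\varphi=1$. They contribute
$$
\lesssim\frac{\mathbf EM(t_j)}{Q_1}+\frac{\mathbf EZ_j}{K^{p+1}h^p}\ \lessapprox\ \frac\theta{Q_1}+\frac\theta{Q_1^p}.
$$

Choose $Q_1$, and then $Q$, so large that all three are $o(\theta)$. With high probability, the pairs with $\mu_i\le h$ then carry time-averaged mass $\gtrsim n\theta$.

Since $p<1$, such a pair is updated at rate $\gtrsim\mu_i^p\ge h^{p-1}\mu_i$. The integrated update rate over the stage is therefore
$$
\gtrsim n\,h^{p-1}\theta K^{p+1}\gtrapprox nK^{1-\kappa p}.
$$
The number of updates is a unit Poisson process evaluated at the integrated rate, so it obeys the same bound with high probability. As $K\gtrapprox\epsilon^{-1/(1+\kappa)}$, this is the required lower bound.

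**End of the proof.** Each bound above fails with probability at most $O(1/\Gamma)+o(1)$. Constants depending on $\Gamma$ are absorbed by one further factor of $L$ as $\epsilon\to0$. Since $\Gamma$ was arbitrary, Theorem 3 follows. ∎

## 4 Conclusion

The choice of the line to update can change the rate at which an entropic transport problem is solved. Greenkhorn converges linearly at a rate set by the average kernel entry, which Sinkhorn does not. On the planted problem, Greenkhorn has the best possible exponent for $\lambda\le2$, and stochastic rules have a strictly better one for $\lambda>2$.

These results assume uniform marginals and a row-normalized start, and the exact exponents are specific to model (1). They agree qualitatively with the experiments of Abid and Gower, but do not constitute an analysis of their image data. We leave open whether stochastic rules also beat Greenkhorn on unplanted random costs.
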